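# Steering Without Forgetting: Online Performative Control from One Sample per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions can change a population in ways that never wear off. We study a learner that sees one sample per round from a hidden population and cannot reset it. The population's deterministic response is unknown, Lipschitz in the action, and nonexpansive in the Wasserstein distance. We show that the learner can compete with a controller that knows both the population and the dynamics, without a parametric model, a mixing condition, or gradient domination. When the cost of recovering from past actions is bounded and the population–action space has dimension $d$, the expected regret is $\tilde O(T^{1-1/(2d+16)})$, and $\tilde\Omega(T^{1-1/(2d)})$ is unavoidable. The dimension thus counts twice, whereas under contraction it counts once. Revealing the population would not remove the factor two. For every Lipschitz constant above one and every fixed batch size, regret can be linear.

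## 1 Introduction

A deployed decision rule changes the population that supplies its data (Perdomo et al., 2020), and the change may depend on the population's current state (Brown et al., 2022). Much of the theory assumes that these effects fade. Habits, accumulated goodwill, and seasonal phases need not fade. An early action can then affect every later reward, and an early error about the population can persist just as long.

We work in the environment of Chen, Tang, Fang, and Hanasusanto (2026). A hidden distribution evolves as $\mu_{t+1}=F(\mu_t,A_t)$, and the learner sees a fixed number of samples from it per round. They obtain $\tilde O(\sqrt T)$ regret against a prescribed class of policies that react to the current batch, under a uniform Poisson inverse bound and gradient domination. Their benchmark is limited by the same sampling noise as the learner. It leaves open whether that noise must cost anything in the long run.

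We compare the learner with the best action sequence for the true dynamics and the true initial population. The map $F$ is nonparametric and $q$-Lipschitz in the population. Our main interest is $q=1$, where differences between populations may persist but cannot grow. Every model in which individuals move independently among finitely many types is nonexpansive in total variation. All four examples of Chen et al. (2026) are nonexpansive, and three have $q=1$. We ask:

*Can a learner match a fully informed controller from one sample per round when the population never forgets, and how long does this take?*

There are three obstacles. First, measuring a transition requires repeating it from the same population, and there is no reset. We repeat one fixed action and learn to recognize where it leaves the population. Experiments are then grouped by their estimated starting points.

Second, these estimates are sometimes wrong. With one sample per round, a mixture of two populations can look exactly like a third, and one false measurement can conceal the best action permanently. We prove that nonexpansive trajectories cannot hide their dispersion over a long window. This lets the learner certify each measurement.

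Third, the learner does not control which starting point comes next. Many experiments are therefore open at once, and all of them may be investigating the same transition. We choose experiments uniformly among the optimistic ones. A description-length argument shows that their total number is nearly linear in the covering number.

Our contributions are the following.

- **Full-information performance from single samples.** For arbitrary compact population and action spaces, the learner approaches the best average reward that a fully informed controller can secure from every initial population. In dimension $d$, with bounded recovery cost, its regret is $\tilde O(T^{1-1/(2d+16)})$ (Theorem 6.3 and Corollary 6.4).
- **Doubling of the dimension.** Every learner has worst-case regret $\tilde\Omega(T^{1-1/(2d)})$, and $\tilde\Omega(T^{1-1/(2d-2)})$ even if it observes the population (Theorem 7.1). Average regret $\epsilon$ therefore takes $\epsilon^{-2d\pm O(1)}$ rounds whether the population is hidden or observed.
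- **The limits of learnability and computation.** For each $q>1$, linear regret can be unavoidable (Proposition 7.2). For $q\le1$, finitely many outcomes, and two samples per round, a polynomial-time learner has regret $\tilde O(T^{1-1/(4d+23)})$ (Theorem 6.5).

We determine the coefficient of $d$ in the minimax exponent but not the additive constant. The algorithm attaining the optimal coefficient is not computationally efficient.

## 2 Related Work

**Performative prediction and stateful control.** Jagadeesan et al. (2022) bound regret when the distribution depends only on the deployed model. With state, Brown et al. (2022) study retraining, Izzo et al. (2022) optimize the long-run loss of a fixed model, and He et al. (2025) find stationary points under contraction. Brown et al. (2024) control an observed, locally controllable state. The closest work is Chen et al. (2026), discussed above, and Chen and Hanasusanto (2026). The latter also uses a full-information benchmark and a recoverability condition, but assumes a finite-dimensional latent statistic and models that are linear in known features.

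**Learning without resets.** Rivest and Schapire (1993) replace resets in finite automata by homing sequences and run one learner for each homing outcome. We use this idea. Dean et al. (1995) learn finite automata with noisy outputs, and Levine et al. (2025) learn finite deterministic latent dynamics by repeating action loops. Our state space is a continuum with no separation between states, and homing must itself be learned.

**Partial observation.** Jin et al. (2020) and Uehara et al. (2023) exploit deterministic latent transitions in episodic problems. The average-reward bounds of Azizzadenesheli et al. (2016) and Russo et al. (2025) concern finitely many hidden states under ergodicity conditions. Dogariu et al. (2025) predict the outputs of nonexpansive systems but do not optimize rewards. Lalley and Nobel (2006) show that chaotic trajectories may be impossible to denoise, which is the mechanism behind Proposition 7.2.

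**Learning in metric spaces.** Lipschitz bandits have regret exponent $1-1/(d+2)$ (Kleinberg et al., 2008). Ortner and Ryabko (2012) treat observed states with transition laws that are smooth in total variation. Ni et al. (2019) use Lipschitz upper bounds for observed deterministic systems with resets, and our optimistic score is of this kind.

**Statistical tools.** Lemma 4.1 is standard selection by pairwise tests (Devroye and Lugosi, 2001; Baraud, 2021). Lemma 4.2 combines these tests with a multiplicative update (Cesa-Bianchi et al., 2007). Lemma 6.2 combines randomized halving (Maass, 1991) with a union bound over short descriptions, as in adaptive data analysis (Dwork et al., 2015).

## 3 Problem Formulation

A retailer meets one customer each day and chooses a promotion. Promotions shift the distribution of customers' price expectations, possibly for good. The retailer wants to earn as much as a competitor who knows that distribution and how it responds.

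**Interaction model.** Outcomes lie in a compact metric space $\mathcal Z$ of diameter at most one, and actions in a compact metric space $(\mathcal A,d_{\mathcal A})$. Populations lie in a set $\mathcal D$ of probability measures on $\mathcal Z$ that is compact under the 1-Wasserstein distance $W$. In round $t=0,\dots,T-1$, the learner receives $m\ge1$ independent samples from $\mu_t$, chooses any action $A_t$ based on its history, and observes a reward $R_t\in[0,1]$. Then

$$\mu_{t+1}=F(\mu_t,A_t),\qquad \mathbb E[R_t\mid\text{past},\text{current samples},A_t]=r(\mu_t,A_t).$$

The learner knows the spaces and $T$, but not $F$, $r$, or $\mu_0$. Except in Theorem 6.5, our algorithm uses only one sample per round.

**Assumption 1** (Environment). *For known $q\ge0$ and $L\ge1$, and all $\mu,\nu\in\mathcal D$ and $a,b\in\mathcal A$,*

$$W(F(\mu,a),F(\nu,b))\le qW(\mu,\nu)+Ld_{\mathcal A}(a,b),\qquad |r(\mu,a)-r(\nu,b)|\le L\,[W(\mu,\nu)+d_{\mathcal A}(a,b)].$$

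Sections 4–6 assume $q\le1$.

**Objective and regret.** A *word* is a finite sequence of actions. Let $V(\mu,w)$ be the total mean reward of the word $w$ started from $\mu$, and define

$$V_n(\mu)=\max_{w\in\mathcal A^n}V(\mu,w),\qquad v_H=\frac1H\min_{\mu\in\mathcal D}V_H(\mu),\qquad \mathrm{Reg}_T=V_T(\mu_0)-\sum_{t<T}R_t .$$

Since the dynamics are deterministic, no controller earns more than $V_T(\mu_0)$ in expectation. Our main bound compares the learner with $v_H$. Passing to $\mathrm{Reg}_T$ requires excluding irreversible mistakes.

**Assumption 2** (Recoverability). *For some unknown $B<\infty$, $V_n(\mu)-V_n(\nu)\le B$ for all $n,\mu,\nu$.*

Cutting an optimal word into pieces of length $H$ then gives

$$V_T(\mu_0)\le Tv_H+BT/H+H.\tag{1}$$

The value $v_H$ also controls the benchmark of Chen et al. (2026), without Assumption 2. Suppose a stationary policy $\pi$, using any batch size, has a bounded solution $h$ of its reward Poisson equation $h-P_\pi h=\bar r_\pi-J(\pi)$. From any population, its expected reward over $H$ rounds is at least $HJ(\pi)-2\|h\|_\infty$. Hence

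$$J(\pi)\le v_H+2\|h\|_\infty/H.\tag{2}$$

**Discretization.** Fix an integer $H\ge2$ and a scale $\delta\in(0,1/2]$. Let $\mathcal D_\delta\subseteq\mathcal D$ and $\mathcal A_\delta\subseteq\mathcal A$ be maximal sets with pairwise distances above $\delta$, and put $N=|\mathcal D_\delta||\mathcal A_\delta|$. Write $[\mu]$ for a point of $\mathcal D_\delta$ within $\delta$ of $\mu$. Let $\kappa$ be such that every ball in $\mathcal D$ of radius $R\ge\delta$ is covered by $\kappa$ balls of radius $R/64$. Compactness makes $N$ and $\kappa$ finite. Explicit rates use the following condition.

**Assumption 3** (Dimension). *As $\delta\to0$, $N=O(\delta^{-d})$ and $\kappa=O(1)$.*

The second requirement says that $\mathcal D$ is doubling, which is automatic for finite $\mathcal Z$. We set

$$\Lambda=\sum_{j<H}q^j,\quad \ell=\lceil\log_2(1/\delta)\rceil+1,\quad s=\kappa\ell,\quad \iota=\log(4\kappa NT/\delta),\quad M=\lceil 8s\iota/\delta^2\rceil,$$

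and let $n$ be the least multiple of $\ell$ with $n\ge8\iota/\delta^2$. Unless stated otherwise, $C$ denotes an absolute constant whose value may change.

## 4 Locating the Population

### 4.1 Comparing and combining forecasts

Write $x\varphi=\int\varphi\,dx$. By Kantorovich duality, for $u,v\in\mathcal D_\delta$ we can fix 1-Lipschitz functions $\varphi_{uv}=-\varphi_{vu}$ with $u\varphi_{uv}=-v\varphi_{uv}=W(u,v)/2$. Each has range of length at most one and satisfies $|\varphi_{uv}|\le1$. For every population $x$,

$$x\varphi_{uv}\ge\tfrac12W(u,v)-W(x,u).\tag{3}$$

Let $\mathcal P$ be a fixed family of paths in $\mathcal D_\delta^k$, and let $Z_j$ have conditional law $x_j$ given the past. Put $S(p,p')=k^{-1}\sum_j\varphi_{p_jp'_j}(Z_j)$. The *selected path* $\hat p$ minimizes $\max_{p'\in\mathcal P}S(p',\hat p)$ over $\mathcal P$. Write $\bar W$ for the average distance between corresponding points of two paths.

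**Lemma 4.1** (Selection). *With probability at least $1-|\mathcal P|^2e^{-2k\delta^2}$, every $p\in\mathcal P$ satisfies $\bar W(\hat p,p)\le4\bar W(p,x)+4\delta$.*

The learner does not know which family of paths describes its environment. The next lemma lets it use all candidate families at once.

**Lemma 4.2** (Aggregation). *At each of at most $T$ stages, the experts in a finite set $\mathcal E$ issue forecasts in $\mathcal D_\delta$, and then one sample with conditional law $x_t$ is revealed. For each $\alpha>0$, there is a rule that outputs $c_t\in\mathcal D_\delta$ before the sample and has the following property. For any fixed expert, with probability at least $1-1/T$, either one of its forecasts has error above $\alpha$, or*

$$\sum_t\big(W(c_t,x_t)-9\alpha\big)_+^2\le320\log(|\mathcal E|T).$$

Both lemmas are proved in Appendix A.

### 4.2 Learning a homing sequence

Fix an action $a_\circ$ and write $G=F(\cdot,a_\circ)$. A *window* consists of $n$ consecutive rounds of $a_\circ$. An *atlas* is a list of $|\mathcal D_\delta|$ paths in $\mathcal D_\delta^{n+1}$. After a window, each atlas selects a path using the first $n$ coordinates and forecasts that path's last point. We aggregate all atlases by Lemma 4.2 with $\alpha=16\delta$. The first sample after the window serves as feedback.

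**Proposition 4.3** (Location error). *Let $x_t$ be the population just after the $t$-th window and $c_t$ its estimate. Whatever is played between windows, with probability at least $1-2/T$,*

$$\sum_t\big(W(c_t,x_t)-144\delta\big)_+^2\le\beta,\qquad\text{where }\beta=C|\mathcal D_\delta|n\iota.\tag{4}$$

The proof is in Appendix A. An atlas stores entire rounded orbits. Iterating a rounded one-step map would instead accumulate error $n\delta$ and require a much finer net.

## 5 Measuring Transitions by Replay

Put $K=2n+1$. We divide time into *blocks* of length $\tau=2n+KH+1$. A block consists of two windows followed by a word of length $KH+1$. Its *label* is the pair $(c,c')$ of estimates produced after the two windows.

The blocks with a given label are grouped, in order, into *tests* of $M$ blocks. All blocks in a test play the same word. The *nominal path* $y_0,y_1,\dots$ is the trajectory of that word from $y_0=c'$.

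### 5.1 Detecting dispersion

Bound (4) allows every label in a particular test to be wrong, so each test needs its own check. Let $x^i_0,\dots,x^i_n$ be the populations along the second window of its $i$-th block, with samples $Z_{ij}$ for $j<n$. The dispersion

$$D_j=\frac1{M^2}\sum_{i,i'}W(x^i_j,x^{i'}_j)$$

is nonincreasing in $j$. Define the observable statistic

$$\Gamma=\max_{\sigma,p}\ \frac{2}{M^2n}\sum_{j<n}\sum_{i,i'}\varphi_{p_{\sigma(i)j}\,p_{\sigma(i')j}}(Z_{ij}),\tag{5}$$

where $\sigma$ assigns the $M$ blocks to $s$ classes and $p\in\mathcal D_\delta^{s\times n}$ assigns a path to each class.

**Lemma 5.1** (Dispersion is visible). *With probability at least $1-1/T$, every set of $M$ blocks satisfies*

$$\Gamma\le D_0+\delta,\qquad D_n\le4\ell(\Gamma+\delta)+16\delta .$$

The proof is in Appendix B. Dispersion that survives the window must stay nearly constant on some long interval. On that interval the trajectories move in a few tight groups, and (5) detects the differences between groups.

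### 5.2 Certified measurements

For each position $j$ of the word, apply Lemma 4.1 to the test's $M$ samples at that position, using constant paths. Call the selected point $\hat y_j$. Let $\hat r_j$ be the average reward at that position, rounded down to a multiple of $\delta$. The test *passes* if

$$\Gamma\le300\delta\quad\text{and}\quad W(\hat y_0,c')\le610\delta .$$

**Proposition 5.2** (Accuracy of tests). *With probability at least $1-C/T$, inequality (4) holds, at most $\beta$ tests fail, and every passed test of a word $(a_j)$ satisfies*

$$W(\hat y_j,y_j)\le\rho,\qquad|\hat r_j-r(y_j,a_j)|\le L\rho\qquad\text{for all }j,\tag{6}$$

*where $\rho=C\ell\delta\ge\delta$.*

The proof is in Appendix B. The error in (6) does not grow with $j$, so words can be much longer than the windows that precede them.

## 6 Planning and Regret

### 6.1 Optimistic segments

Each label builds its word from $K$ *segments* in $\mathcal A_\delta^H$, one at a time. All labels share a table whose entry at $(u,a)\in\mathcal D_\delta\times\mathcal A_\delta$ is either empty or a pair $(\hat F(u,a),\hat r(u,a))$. Entries are never overwritten. For a segment $w=(a_0,\dots,a_{H-1})$, define

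$$U(u,w)=\min\ \frac1H\Big[\sum_{j=0}^{H-1}\hat r(u_j,a_j)+L\Lambda\sum_{j=1}^{H-1}W\big(u_j,\hat F(u_{j-1},a_{j-1})\big)\Big].\tag{7}$$

The minimum is over chains $u_0=u,u_1,\dots,u_{H-1}$ whose entries $(u_j,a_j)$ are all filled. It is $+\infty$ if there is no such chain. Thus $U$ is nonnegative and can only decrease as the table grows.

The learner keeps a common target $J$. A segment $w$ is *alive* at $u$ if $U(u,w)\ge J$. The routine DRAW$(u)$ lowers $J$ in steps of $1/H$ until some segment is alive at $u$, and returns a uniformly random alive segment.

---

**Algorithm 1** Learning by certified replay

**Require:** $T,H,\delta,q,L$ and the nets $\mathcal D_\delta,\mathcal A_\delta$. Start with $J=1$ and an empty table.

For each of the $\lfloor T/\tau\rfloor$ blocks:

1. Play two windows and obtain the label $\lambda=(c,c')$.
2. If $\lambda$ is new, set $u_\lambda=c'$ and $w_\lambda=$ DRAW$(u_\lambda)$.
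3. Play the segments accepted for $\lambda$, followed by $w_\lambda$ if there are fewer than $K$ of them. Fill the rest of the block with $a_\circ$.
4. If $\lambda$ has fewer than $K$ accepted segments and this block completes a passed test:
   - Write $w_\lambda=(a_0,\dots,a_{H-1})$. Set $u_0=u_\lambda$, and let $u_{j+1}$ be the measured population after $a_j$.
   - In each empty entry $(u_j,a_j)$, store $u_{j+1}$ and the measured reward of $a_j$.
   - If $U(u_\lambda,w_\lambda)\ge J$ still holds, accept $w_\lambda$ and set $u_\lambda=u_H$.
   - If fewer than $K$ segments are now accepted, set $w_\lambda=$ DRAW$(u_\lambda)$.

Play $a_\circ$ in any remaining rounds.

---

**Lemma 6.1** (Accepted segments are nearly optimal). *On the event of Proposition 5.2, an accepted segment $w$ that starts at the point $y$ of its nominal path satisfies*

$$V(y,w)/H\ge v_H-1/H-13L^2\Lambda\rho .$$

The proof is in Appendix C.1.

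### 6.2 The number of experiments

Call a label *regular* if $W(G^nc,c')\le290\delta$. A ball of radius $290\delta$ is covered by $\kappa^2$ balls of radius below $\delta/2$, so there are at most $\kappa^2|\mathcal D_\delta|$ regular labels.

A rejected segment need not fill a new entry, because other labels may have filled its entries while its test was open. Counting entries separately for each label gives a bound proportional to $|\mathcal D_\delta|N$. Random draws replace this product by a sum.

**Lemma 6.2** (Few draws). *With probability at least $1-1/T$, the number of draws at regular labels is at most*

$$Q=C\iota\big(N+\kappa^2|\mathcal D_\delta|KH^2\big).$$

The proof is in Appendix C.2. If the table's evolution were fixed in advance, a uniform draw would outlive half of its competitors with probability at least one half. The evolution does depend on the draws, but it can be described in $O(N\iota)$ bits, so a union bound covers every possibility.

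### 6.3 Expected regret

**Theorem 6.3** (Performance from one sample per round). *Suppose Assumption 1 holds with $q\le1$. For every $m\ge1$ and every initial population, Algorithm 1 satisfies*

$$Tv_H-\mathbb E\sum_{t<T}R_t\ \le\ CT\Big(\frac1H+L^2\Lambda\ell\delta\Big)+\frac{C\kappa^3NH^3\iota^5}{\delta^6}.\tag{8}$$

The scale that matters is $\delta\approx1/(H\Lambda)$. It has order $H^{-1}$ under contraction and $H^{-2}$ when $q=1$.

**Corollary 6.4** (Rates). *Suppose Assumption 1 holds with $q\le1$. Suitable choices of $H$ and $\delta$ give the following.*

1. *For arbitrary compact $\mathcal D$ and $\mathcal A$, $\ \liminf_{T\to\infty}T^{-1}\mathbb E\sum_{t<T}R_t\ge\sup_Hv_H$. Under Assumption 2, $\mathbb E\,\mathrm{Reg}_T=o(T)$.*
2. *Under Assumptions 2 and 3,*
$$\mathbb E\,\mathrm{Reg}_T=\tilde O\big(T^{1-1/(2d+16)}\big).$$
*For fixed $q<1$, the bound improves to $\tilde O(T^{1-1/(d+10)})$.*
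3. *Under Assumption 3, the same rates bound $TJ(\pi)-\mathbb E\sum_{t<T}R_t$ for every policy $\pi$ with a bounded reward Poisson solution, whatever its batch size.*

The proofs are in Appendix C.3. The schedule requires neither $B$ nor a Poisson constant.

### 6.4 A polynomial-time variant

Algorithm 1 enumerates atlases, partitions, and segments. With two samples per round, distances between windows can be estimated directly. A separate dynamic program for each label then avoids the remaining enumeration, at the cost of a larger exponent.

**Theorem 6.5** (Efficient learning). *Suppose $\mathcal Z$ is finite, $m\ge2$, and Assumptions 1–3 hold with $q\le1$. Given the nets, a learner running in time polynomial in $T$ has expected regret $\tilde O(T^{1-1/(4d+23)})$.*

The proof is in Appendix D.

## 7 Lower Bounds

We first show that the scale $\delta=H^{-2}$ is necessary. Suppose the population deteriorates by $\epsilon^2$ per round and can be restored at constant cost. The best restoration schedule loses order $\epsilon$ per round. A region of inputs of width about $\epsilon^2$ can cancel the deterioration, and the learner has to find that region.

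**Theorem 7.1** (The dimension counts twice). *Let $d_{\mathcal D}\ge1$ and $d_{\mathcal A}\ge0$ be integers with $d=d_{\mathcal D}+d_{\mathcal A}\ge2$. There are population and action spaces of these dimensions, satisfying Assumption 3, and a constant $c_d>0$ with the following property. For every $m$, $T$, and learner, some environment with $q=1$, $L=2$, and $B=1/2$ has*

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{c_d\,T\,(mT)^{-1/(2d)}}{\sqrt{\log(2mT)}}-\frac12 .$$

*If the learner observes $\mu_t$ exactly, the worst-case regret is still $\tilde\Omega(T^{1-1/(2d-2)})$.*

The restriction $q\le1$ cannot be relaxed.

**Proposition 7.2** (Expansion prevents learning). *For every $q>1$, there is a model with two actions satisfying Assumptions 1–3, with $B=0$ and $d=1$, that has the following property. For each $m$ there is $c_{q,m}>0$ such that every learner, even one that knows $F$ and $r$, has $\mathbb E\,\mathrm{Reg}_T\ge c_{q,m}T$ from some initial population.*

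Both results are proved in Appendix E.

## 8 Conclusion

For recoverable populations, a fixed batch size guarantees sublinear regret against a fully informed controller throughout the range $q\le1$, and for no larger value of $q$. At $q=1$, the minimax time to reach average regret $\epsilon$ is the covering number at scale $\epsilon^2$, up to a power of $1/\epsilon$ that does not depend on the dimension. Observing the population can improve only that power. It remains open to find the exact additive constant and to attain the coefficient $2d$ in polynomial time.

## References

- K. Azizzadenesheli, A. Lazaric, and A. Anandkumar. Reinforcement learning of POMDPs using spectral methods. In *COLT*, 2016.
- Y. Baraud. Tests and estimation strategies associated to some loss functions. *Probability Theory and Related Fields*, 180, 2021.
- G. Brown, S. Hod, and I. Kalemaj. Performative prediction in a stateful world. In *AISTATS*, 2022.
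- W. Brown, C. Papadimitriou, and T. Roughgarden. Online Stackelberg optimization via nonlinear control. In *COLT*, 2024.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.
- C. Chen and G. A. Hanasusanto. Online performative decision making with latent distribution states. Optimization Online, 2026.
- C. Chen, C. Tang, L. Fang, and G. A. Hanasusanto. Steering the feedback loop: Policy gradients for online performative optimization. Preprint, 2026.
- T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis, and O. Maron. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning*, 18, 1995.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- E. Dogariu, A. Brahmbhatt, and E. Hazan. Universal learning of nonlinear dynamics. arXiv:2508.11990, 2025.
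- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NeurIPS*, 2015.
- Z. He, S. Bolognani, F. Dörfler, and M. Muehlebach. Decision-dependent stochastic optimization: The role of distribution dynamics. arXiv:2503.07324, 2025.
- Z. Izzo, J. Zou, and L. Ying. How to learn when data gradually reacts to your model. In *AISTATS*, 2022.
- M. Jagadeesan, T. Zrnic, and C. Mendler-Dünner. Regret minimization with performative feedback. In *ICML*, 2022.
- C. Jin, S. Kakade, A. Krishnamurthy, and Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. In *NeurIPS*, 2020.
- R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *STOC*, 2008.
- S. Lalley and A. Nobel. Denoising deterministic time series. *Dynamics of Partial Differential Equations*, 3, 2006.
- A. Levine, P. Stone, and A. Zhang. Learning a fast mixing exogenous block MDP using a single trajectory. In *ICLR*, 2025.
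- W. Maass. On-line learning with an oblivious environment and the power of randomization. In *COLT*, 1991.
- C. Ni, L. F. Yang, and M. Wang. Learning to control in metric space with optimal regret. In *Allerton*, 2019.
- R. Ortner and D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. In *NeurIPS*, 2012.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.
- R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103, 1993.
- A. Russo, A. M. Metelli, and M. Restelli. Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. In *AISTATS*, 2025.
- M. Uehara, A. Sekhari, J. D. Lee, N. Kallus, and W. Sun. Computationally efficient PAC RL in POMDPs with latent determinism and conditional embeddings. In *ICML*, 2023.

## A Selection, aggregation, and location

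We repeatedly use the Azuma–Hoeffding inequality: a sum of $k$ martingale differences, each with conditional range of length at most one, exceeds $k\eta$ with probability at most $e^{-2k\eta^2}$.

*Proof of Lemma 4.1.* By (3) and a union bound, with the stated probability all pairs satisfy

$$S(p,p')\ge\tfrac12\bar W(p,p')-e_p,\qquad e_p=\bar W(p,x)+\delta .$$

Antisymmetry gives $\max_{p'}S(p',p)\le e_p$. The definition of $\hat p$ then gives $S(p,\hat p)\le e_p$. Taking $p'=\hat p$ in the display yields $\bar W(p,\hat p)\le4e_p$. $\square$

*Proof of Lemma 4.2.* Start with uniform weights $\omega$ on $\mathcal E$. At a stage with forecasts $(u^i)$, put $W_{ij}=W(u^i,u^j)$ and output

$$c_t\in\arg\min_{c\in\mathcal D_\delta}\sum_j\omega_j\big(W(c,u^j)-4\alpha\big)_+^2 .$$

After observing the sample $Z$, multiply $\omega_i$ by $1+g_i$, where

$$g_i=\frac18\sum_j\omega_jW_{ij}\mathbf 1\{W_{ij}\ge4\alpha\}\,\varphi_{u^iu^j}(Z).$$

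We have $|g_i|\le1/8$, and antisymmetry gives $\sum_i\omega_ig_i=0$. The weights therefore remain a probability vector.

Fix an expert $*$, and stop the process before the first stage at which its error exceeds $\alpha$. Let $\xi_t=\sum_j\omega_jW_{*j}^2\mathbf 1\{W_{*j}\ge4\alpha\}$. By (3), the conditional mean of $g_*$ is at least $\xi_t/32$. Jensen's inequality gives $g_*^2\le\xi_t/64$. Since $(1+g)^{-1}\le1-g+\frac87g^2$ for $|g|\le1/8$,

$$\mathbb E\big[(1+g_*)^{-1}\mid\text{past}\big]\le1-\frac{\xi_t}{32}+\frac{\xi_t}{56}\le e^{-\xi_t/80}.$$

Thus $\exp(\sum_t\xi_t/80)/\omega_*$ is a supermartingale with initial value $|\mathcal E|$. As $\omega_*\le1$, Markov's inequality gives $\sum_t\xi_t\le80\log(|\mathcal E|T)$ with probability at least $1-1/T$.

For every $j$,

$$\big(W(c_t,u^*)-8\alpha\big)_+\le\big(W(c_t,u^j)-4\alpha\big)_++\big(W_{*j}-4\alpha\big)_+ .$$

The second term has $\omega$-weighted mean square at most $\xi_t$. So does the first, by the choice of $c_t$. Hence $(W(c_t,x_t)-9\alpha)_+^2\le4\xi_t$, and summing proves the lemma. $\square$

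*Proof of Proposition 4.3.* Consider the atlas whose paths are $([G^ju])_{j=0}^n$ for $u\in\mathcal D_\delta$. Suppose a window starts at $x$, and put $u=[x]$. By nonexpansion, the path indexed by $u$ stays within $2\delta$ of the true orbit.

By Lemma 4.1, the selected path, indexed by some $u'$, is within $12\delta$ of this path on average. Therefore $W(G^ju,G^ju')\le14\delta$ for some $j<n$, and hence also for $j=n$. The forecast $[G^nu']$ is then within $16\delta$ of $G^nx$.

This fails in some window with probability at most $TN^2e^{-16\iota}\le1/T$. Apply Lemma 4.2 with $\log|\mathcal E|=(n+1)|\mathcal D_\delta|\log|\mathcal D_\delta|$. $\square$

## B Certification of tests

*Proof of Lemma 5.1.* **Concentration.** Fix $M$ block indices and a pair $(\sigma,p)$. Replace each sample in (5) by its conditional law. By antisymmetry, the result is

$$\frac1{M^2n}\sum_{j<n}\sum_{i,i'}(x^i_j-x^{i'}_j)\,\varphi_{p_{\sigma(i)j}\,p_{\sigma(i')j}}.\tag{9}$$

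The replacement error is $2/(Mn)$ times a sum of $Mn$ martingale differences with conditional range at most one. It exceeds $\delta$ in absolute value with probability at most $2e^{-Mn\delta^2/2}$. The number of choices of indices and $(\sigma,p)$ is at most

$$(Ts)^M|\mathcal D_\delta|^{sn}\le e^{M\iota+sn\iota}\le e^{Mn\delta^2/4}.$$

Let $\bar\Gamma\ge0$ be the maximum of (9) over $(\sigma,p)$. With probability at least $1-1/T$, we have $|\Gamma-\bar\Gamma|\le\delta$ for every set of $M$ blocks. In particular, the set may be chosen using the samples.

**Upper bound.** The test functions are 1-Lipschitz, so $\bar\Gamma\le n^{-1}\sum_{j<n}D_j\le D_0$.

**Lower bound.** We may assume $D_n>\delta$. Split $[0,n)$ into $\ell$ equal intervals. Since $D_0\le1$ and $2^{-\ell}<\delta$, some interval $[j_0,j_1)$ has $D_{j_1}\ge D/2$, where $D=D_{j_0}\ge D_n$.

Choose $i_0$ such that the distances $d_i=W(x^i_{j_0},x^{i_0}_{j_0})$ average at most $D$. For $0\le k<\ell$, cover the ball of radius $2^kD$ around $x^{i_0}_{j_0}$ by $\kappa$ balls of radius $2^kD/64$. The largest covered ball contains all of $\mathcal D$. This gives $s$ centers $z_1,\dots,z_s$ and an assignment $\sigma$ with

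$$W(x^i_{j_0},z_{\sigma(i)})\le(D+2d_i)/64 .$$

For $j\in[j_0,j_1)$, set $p_{kj}=[G^{j-j_0}z_k]$. For all other $j$, give every class the same point, so those terms of (9) vanish.

By nonexpansion, the errors $e^i_j=W(x^i_j,p_{\sigma(i)j})$ average at most $3D/64+\delta$ at each time in the interval. Each summand of (9) at such a time is at least

$$W(p_{\sigma(i)j},p_{\sigma(i')j})-e^i_j-e^{i'}_j\ \ge\ W(x^i_j,x^{i'}_j)-2e^i_j-2e^{i'}_j .$$

Averaging gives $\ell\bar\Gamma\ge D/2-3D/16-4\delta\ge D/4-4\delta$. Thus $D_n\le4\ell\bar\Gamma+16\delta$. $\square$

*Proof of Proposition 5.2.* A block's membership in a test is decided before its word begins. Lemma 4.1 therefore applies to the samples at each position of the word, and Azuma–Hoeffding applies to the rewards. There are at most $N^2T^2$ combinations of label, test index, and position, and $M\delta^2\ge8\iota$.

With probability at least $1-C/T$, every average reward is consequently within $\delta$ of the average of its conditional means, and the following holds for every $y\in\mathcal D$:

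$$\text{if the populations at position }j\text{ are within }e\text{ of }y\text{ on average, then }W(\hat y_j,y)\le4e+9\delta.\tag{10}$$

Here we applied Lemma 4.1 to the constant path $[y]$. Intersect this event with those of Proposition 4.3 and Lemma 5.1.

Suppose both coordinates of a test's label have average error at most $149\delta$. Then $D_0\le298\delta$, so $\Gamma\le299\delta$. Also, (10) gives $W(\hat y_0,c')\le605\delta$. The test passes. By Jensen's inequality, a failed test therefore contributes at least $25M\delta^2\ge1$ to the sum in (4). Tests use disjoint blocks, so at most $\beta$ fail.

In a passed test, Lemma 5.1 gives $D_n\le C\ell\delta$. Some $y=x^{i_0}_n$ is within $D_n$ of the starting populations $x^i_n$ on average, and (10) gives $W(\hat y_0,y)\le4D_n+9\delta$. The starting populations are thus within $e=5D_n+619\delta$ of $c'$ on average.

All blocks in the test play the same word. By nonexpansion, the populations at position $j$ are within $e$ of $y_j$ on average. Hence $W(\hat y_j,y_j)\le4e+9\delta$ and $|\hat r_j-r(y_j,a_j)|\le Le+2\delta$. $\square$

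## C Complete proof of the regret guarantee

### C.1 Quality of accepted segments

*Proof of Lemma 6.1.* In step 4 of Algorithm 1, each $u_j$ is within $\rho$ of the corresponding nominal population. For $j\ge1$ this is (6). The point $u_0$ is either $c'$ or was measured in an earlier passed test with the same accepted prefix. Every table entry therefore satisfies

$$W(\hat F(u,a),F(u,a))\le2\rho,\qquad|\hat r(u,a)-r(u,a)|\le2L\rho.\tag{11}$$

**Optimism.** Take a chain in (7) with gaps $g_j=W(u_j,\hat F(u_{j-1},a_{j-1}))$. Let $e_j$ be the distance from $u_j$ to the $j$-th point of the true trajectory of $w$ from $u$. Then $e_0=0$ and $e_j\le qe_{j-1}+g_j+2\rho$, so $\sum_je_j\le\Lambda\sum_j(g_j+2\rho)$. With (11), this gives

$$V(u,w)/H\le U(u,w)+4L\Lambda\rho .$$

Rounding the actions of an optimal word to $\mathcal A_\delta$ moves each population by at most $L\Lambda\delta$ and each reward by at most $2L^2\Lambda\delta$. Every $u$ therefore has a segment with $U(u,w)\ge v_H-6L^2\Lambda\rho$. The target is lowered only when no segment is alive, so at all times

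$$J\ge v_H-6L^2\Lambda\rho-1/H .$$

**Acceptance.** After a passed test, the measured chain $u_0,\dots,u_{H-1}$ is admissible in (7). By (11), its gaps are at most $4\rho$, and its stored rewards exceed the nominal rewards by at most $3L\rho$. Thus $U(u_\lambda,w)\le V(y,w)/H+7L\Lambda\rho$. An accepted segment has $U(u_\lambda,w)\ge J$, which proves the claim. $\square$

### C.2 Counting draws

*Proof of Lemma 6.2.* A *table history* is an ordered list of at most $N$ writes to distinct entries. Each write has at most $2N^2/\delta$ possible values, so there are at most $e^{2N\iota}$ histories.

Fix a history $\mathfrak h$, which need not be the realized one. For each $u$ and $J$, rank the segments by the number of prefixes of $\mathfrak h$ under which they are alive. Longer survival ranks higher, and ties are broken lexicographically. Call a draw from an alive set $\mathcal W$ *$\mathfrak h$-lucky* if at most $|\mathcal W|/2$ members of $\mathcal W$ rank above it.

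These rankings are deterministic, so each draw is $\mathfrak h$-lucky with conditional probability at least $1/2$. List the draws at regular labels in time order, and append fictitious lucky draws at the end. The probability that fewer than $Q/4$ of the first $Q$ are $\mathfrak h$-lucky is at most $e^{-Q/8}$. For an integer $Q\ge24N\iota$, a union bound shows that, with probability at least $1-1/T$, this happens for no history.

Now let $\mathfrak h$ be the realized history. Group the real draws by label, number of accepted segments, and target. The target lies in $\{0,1/H,\dots,1\}$, so there are at most $\kappa^2|\mathcal D_\delta|K(H+1)$ groups. Within a group, $u$ and $J$ are fixed and the alive sets are nested.

If a draw is followed by another in its group, its segment was rejected and is no longer alive. Every segment that is still alive ranks above it. If the draw was lucky, the alive set has therefore at least halved. Each group thus contains at most $1+H\log_2|\mathcal A_\delta|$ lucky draws.

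Choose $Q\ge24N\iota$ larger than four times the resulting total. If there were $Q$ real draws, fewer than $Q/4$ of them would be lucky, which the union bound excludes. $\square$

### C.3 Summing the losses

*Proof of Theorem 6.3.* Since $\mathbb E\sum_tR_t=\mathbb E\sum_tr(\mu_t,A_t)$, it suffices to bound mean rewards. Work on the events of Proposition 5.2 and Lemma 6.2. Their complement contributes at most $C$ in expectation.

Call a block *bad* if either coordinate of its label has error above $145\delta$. By (4), there are at most $\beta/\delta^2$ bad blocks. By nonexpansion, every other block has a regular label.

A drawn segment undergoes some failed tests and at most one further test, which is passed or unfinished. Hence at most $M(\beta+Q)$ blocks have a regular label with fewer than $K$ accepted segments.

Each remaining block plays $K$ accepted segments from a population within $145\delta$ of $c'$. It stays within $145\delta$ of the nominal path. By Lemma 6.1, its shortfall from $\tau v_H$ is at most

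$$2n+1+KH\big(1/H+13L^2\Lambda\rho+145L\delta\big)\le C\tau\big(1/H+L^2\Lambda\ell\delta\big).$$

The other blocks and the leftover rounds cost at most $\tau[\beta/\delta^2+M(\beta+Q)+1]$. Finally,

$$\tau\le CH\iota\delta^{-2},\qquad M\le C\kappa\iota^2\delta^{-2},\qquad\beta+Q\le C\kappa^2NH^2\iota^2\delta^{-2}.$$

Substitution proves (8). $\square$

*Proof of Corollary 6.4.* For part 1, take $\delta=H^{-2}$ and let $H$ grow slowly enough with $T$ that the last term of (8) is $o(T)$. The first term is $O(T\log H/H)$. Concatenating words shows that $Hv_H$ is superadditive, so $v_H\to\sup_Hv_H$. The regret statement follows from (1).

For part 2, the choice $\delta=H^{-2}$ in (1) and (8) gives $\tilde O(T/H+H^{2d+15})$. Take $H\asymp T^{1/(2d+16)}$. If $q<1$, then $\Lambda\le1/(1-q)$, and $\delta=1/H$ gives $\tilde O(T/H+H^{d+9})$. Take $H\asymp T^{1/(d+10)}$. Part 3 follows by using (2) in place of (1). $\square$

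## D The polynomial-time learner

*Proof of Theorem 6.5.* In this appendix, constants may depend on the spaces. Identify populations with probability vectors, on which $W$ is equivalent to the Euclidean distance. Set $\delta=H^{-2}$ and redefine $n=\lceil C\iota\delta^{-4}\rceil$, $M=\lceil C\iota\delta^{-2}\rceil$, and $K=n+1$. Each block now has one window followed by a word of length $KH+1$.

**Labels.** Let $Y^b_j$ and $\tilde Y^b_j$ be the indicator vectors of the two samples at position $j$ of window $b$, which starts at $x^b$. For $b<b'$, define

$$\hat E_{bb'}=\frac1n\sum_{j<n}\big\langle Y^b_j-Y^{b'}_j,\ \tilde Y^b_j-\tilde Y^{b'}_j\big\rangle,\qquad f_b(x)=\frac1n\sum_{j<n}\big\langle Y^b_j-G^jx,\ \tilde Y^b_j-G^jx\big\rangle .$$

The following estimates hold simultaneously with probability at least $1-1/T$. Conditional on the history before window $b'$, Hoeffding's inequality gives $|\hat E_{bb'}-f_b(x^{b'})|\le\delta^2$. For fixed $x$, the mean of $f_b(x)$ given the history before window $b$ is $n^{-1}\sum_j\|G^jx^b-G^jx\|^2$. Both expressions are $C$-Lipschitz in $x$, so a union bound over a $\delta^2$-net gives

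$$\Big|\hat E_{bb'}-\frac1n\sum_{j<n}\|G^jx^b-G^jx^{b'}\|^2\Big|\le C\delta^2 .$$

Keep a list of prototype windows. Label a new window by the first prototype with $\hat E\le C'\delta^2$, or make it a prototype if there is none. Choose $C'$ so that windows starting within $2\delta$ of each other always meet this threshold. There are then at most $|\mathcal D_\delta|$ prototypes.

A window and its prototype are within $C\delta$ at some position, and hence at their endpoints. Start the label's nominal path at the prototype's endpoint. Averaging $M$ replays and rounding to the net gives (6) with $\rho=C\delta$, for all tests, with probability at least $1-C/T$. No certification is needed.

**Segments.** Build each segment by forward dynamic programming, replaying the label's earlier segments in every test. Start with a list $\mathcal L_0$ containing the empty word with score zero. Test every one-action extension of every word in $\mathcal L_j$, and add the measured reward of the new action to its score. For each measured endpoint, keep one extension of highest score. The kept words form $\mathcal L_{j+1}$.

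Let $(y^*_j,a^*_j)$ be the trajectory of the best word in $\mathcal A_\delta^H$ from the segment's nominal start. We claim that $\mathcal L_j$ contains a word whose nominal endpoint is within $2j\rho$ of $y^*_j$ and whose score is at least $\sum_{i<j}r(y^*_i,a^*_i)-Lj^2\rho$.

Extending such a word by $a^*_j$ loses at most $(2j+1)L\rho$ in score relative to $r(y_j^*,a_j^*)$. Replacing the extension by the kept word with the same measured endpoint does not lower the score, and moves the nominal endpoint by at most $2\rho$. This proves the claim by induction.

Scores in $\mathcal L_H$ are accurate to $LH\rho$. Accepting the word of highest score therefore gives nominal average reward at least $v_H-CL^2H\delta$.

Construction uses at most $|\mathcal D_\delta|KHN$ tests, each taking $O(MnH)$ rounds. As in Appendix C.3, the regret is

$$\tilde O\big(T/H+N^2H^2\delta^{-10}\big)=\tilde O\big(T/H+H^{4d+22}\big).$$

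Take $H\asymp T^{1/(4d+23)}$. Every operation takes time polynomial in $T$. $\square$

## E Proofs of the lower bounds

### E.1 Nonexpansive populations

*Proof of Theorem 7.1.* **Construction.** Put $k=d_{\mathcal D}-1$. Give $\mathcal Z=\{0,1\}\times[0,1]^k$ the metric $\frac12(|z-z'|+\|y-y'\|_\infty)$. The populations are

$$\mu_{x,y}=\mathrm{Bernoulli}(\tfrac12-x)\otimes\delta_y,\qquad x\in[0,\tfrac14],\quad y\in[0,1]^k,$$

where $\delta_y$ is a point mass. Their distance is $\frac12(|x-x'|+\|y-y'\|_\infty)$. An action is a triple $(e,b,a)\in\{0,1\}\times\{0,1\}^k\times[0,1]^{d_{\mathcal A}}$, with the sup metric. We call an action with $e=1$ a *restoration*.

For a sufficiently small constant $c>0$ depending on $d$, set

$$\Delta=c(mT)^{-1/d},\quad p=\lceil\log_2(2/\Delta)\rceil,\quad\eta=\frac{\Delta}{4p},\quad h=\lfloor\eta^{-1/2}\rfloor,\quad\epsilon=h\eta .$$

Then $\sqrt\eta/2\le\epsilon\le\sqrt\eta$, $\epsilon h\le1$, and $2\Delta\le\epsilon\le1/4$. Choose $S\ge(4\Delta)^{1-d}$ points $z_i\in[0,1]^{d-1}$ at mutual sup distance at least $2\Delta$. Define

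$$\psi_0=0,\qquad\psi_i(y,a)=\tfrac12\big(\Delta-\|(y,a)-z_i\|_\infty\big)_+\quad(1\le i\le S).$$

At most one $\psi_i$ is positive at any input. Environment $i$ starts at $(\epsilon,0)$ and evolves by

$$x'=(1-e)\,\mathrm{clip}_{[0,\epsilon]}\big(x+\eta-\psi_i(y,a)\big),\qquad y'=(y+b)/2 .$$

Rewards are conditionally independent Bernoulli variables with mean $(1-e)(\frac12-(x-\Delta)_+)$. Since $\psi_i$ and the update of $y$ are both $\frac12$-Lipschitz in $y$, Assumption 1 holds with $q=1$ and $L=2$.

**Optimal reward.** Let $i\ge1$. Using binary digits as the inputs $b$, a controller can bring $y$ within $\Delta/2$ of any target in $p$ rounds. It can thus obtain $\psi_i\ge\Delta/4=p\eta$ once every $p$ rounds. After one restoration, this keeps $x\le p\eta<\Delta$ forever. Hence $(t-1)/2\le V_t(\mu)\le t/2$ for all $t$ and $\mu$, so $B=1/2$.

**Loss of an action sequence.** Fix a sequence of actions. Let $x^i_t$ be its trajectory in environment $i$, and let $X_i$ be its total shortfall in mean reward from $T/2$. The coordinate $y_t$ is the same in all environments.

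In environment 0, $x^0_t=\epsilon$ unless one of the previous $h$ actions was a restoration. With $R$ restorations,

$$X_0\ge\max\{R/2,\ \epsilon(T-Rh)/2\}\ge\epsilon T/4 .$$

Monotonicity gives $g^i_t:=x^0_t-x^i_t\in[0,\epsilon]$. Environment 0 forgets its value of $x$ within $h$ rounds, either through a restoration or by reaching the cap. Running it from $x^i_{(t-h)_+}$ at time $(t-h)_+$ therefore produces $x^0_t$. Nonexpansion then gives $g^i_t\le\sum_{j=(t-h)_+}^{t-1}\psi_i(y_j,a_j)$. Consequently,

$$\sum_{i\ge1}g^i_t\le h\Delta/2=2p\epsilon,\qquad\min\{X_i,\epsilon T/4\}\ge\epsilon T/4-\sum_tg^i_t.\tag{12}$$

**Information.** Let $\mathbb P_i$ be the law of the interaction in environment $i$. Bernoulli laws with means in $[1/4,1/2]$ differing by $g$ have relative entropy at most $6g^2$. The chain rule and (12) give

$$\sum_{i\ge1}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le6(m+1)T\cdot2p\epsilon^2\le6mT\Delta .$$

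The average relative entropy is at most $6\cdot4^{d-1}c^d$. For small $c$, Pinsker's inequality makes the average total variation distance at most $1/4$. We also have $8p/S\le1/4$. Changing measure for the bounded variables in (12) gives

$$\frac1S\sum_{i\ge1}\mathbb E_iX_i\ge\frac{\epsilon T}4\Big(1-\frac{8p}S-\frac14\Big)\ge\frac{\epsilon T}8 .$$

Some environment therefore has expected regret at least $\epsilon T/8-1/2$, which is the stated bound.

If the population is observed, environments 0 and $i$ agree until an input with $\psi_i>0$ is used. Each round uses such an input for at most one $i$, so the average total variation distance is at most $T/S$. Repeating the argument with $\Delta=cT^{-1/(d-1)}$ proves the second claim. $\square$

### E.2 Expansive populations

*Proof of Proposition 7.2.* Choose an integer $k$ with $2^{1/k}\le q$. Give $\mathcal Z=\{0,\dots,k-1\}\times\{0,1\}$ the discrete metric, and consider the populations

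$$\mu_{j,x}=\delta_j\otimes\mathrm{Bernoulli}\big(\tfrac12+\tfrac182^{j/k}x\big),\qquad x\in[-1,1].$$

Regardless of the action, $(j,x)$ moves to $(j+1,x)$ if $j<k-1$, and to $(0,1-2|x|)$ otherwise. Populations with different values of $j$ stay at distance one. Distances between populations with equal $j$ grow by a factor of at most $2^{1/k}$.

The actions are $a=\pm1$, and the reward is Bernoulli with mean $\frac12-\frac14(-ax)_+$. Thus $V_t\equiv t/2$, and Assumptions 1–3 hold with $L=2$, $B=0$, and $d=1$.

Start at $j=0$ with $x$ uniform on $[-1,1]$, and let $x^{(i)}$ be its value during the $i$-th cycle of $j$. Given the signs of $x^{(0)},\dots,x^{(i-1)}$, the variable $x^{(i)}$ is uniform, and $x^{(i-l)}$ is an affine function of it with slope $\pm2^{-l}$.

Each cycle produces $k(m+1)$ Bernoulli observations, each with a log-likelihood that is 1-Lipschitz in that cycle's value of $x$. At any time in cycle $i$, the log-density of $x^{(i)}$ given these signs and the observed history is therefore $2k(m+1)$-Lipschitz. The density is thus at least $\frac12e^{-4k(m+1)}$ throughout $[-1,1]$.

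Either action consequently loses at least $\frac1{16}e^{-4k(m+1)}$ in conditional expectation. Summing over rounds gives linear regret on average over the initial population, and hence for some initial population. $\square$
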